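\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{Minimizing Age of Information with Soft Updates:\\ When Are Equal Durations Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a soft update system in which the age of information starts at zero, grows at unit rate between updates, and falls gradually during an update. A session of length $T$ may contain $N$ updates of total duration at most $T_c$. Bastopcu and Ulukus showed that splitting $T_c$ equally minimizes the average age when the age falls exponentially or linearly. Here, the age $a$ falls at any continuous rate $h(a)$ that is positive for $a>0$, and the cost is any continuous, strictly increasing, unbounded penalty $p(a)$ with $p(0)=0$. For each fixed $N\geq2$, we prove that an equal split is optimal for all $T$ and $T_c$ if and only if $p+(p+\mu)/h$ is nondecreasing for $\mu=0$ and quasi-convex for every $\mu>0$. Under this condition, which covers all concave rates with convex penalties, we determine an optimal policy. For $h(a)=\alpha a^\gamma$ and $p(a)=a^k$, the condition holds exactly when $\gamma\leq k$; for $\gamma>k$, all updates but one can still be taken identical. For the average age, the worst-case loss of the best equal split, over all rates, horizons and budgets, is exactly a factor of $N$.
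\end{abstract}

\section{Introduction}
We consider a receiver whose information is refreshed by a provider during a limited number of meetings. The updates are \emph{soft}: the age of the information falls gradually for as long as a meeting lasts. Given a session length $T$, a number of meetings $N$, and a total meeting time $T_c$, we must decide when each meeting starts and how long it lasts.

In most of the literature, surveyed in \cite{survey}, an update lowers the age in a single jump. The jump may follow a random delay \cite{KYG,wait,REP}, or a processing time that depends on the age or on the required quality \cite{Tang,distortion}. Nonlinear age penalties have been studied for such updates in \cite{wait,SunCyr}. Soft updates were introduced by Bastopcu and Ulukus \cite{allerton,soft}, whose work is the closest to ours. They minimize the average age under two decay laws, $\dot a=-\alpha a$ and $\dot a=-\alpha$. By a separate argument for each law, they find that $N$ identical updates of duration $T_c/N$ are optimal.

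In this paper, we determine exactly how far this conclusion extends. As in \cite{soft}, the initial age is zero. We allow any decay law $\dot a=-h(a)$, where $h$ is continuous and positive at positive ages, and any continuous, strictly increasing, unbounded penalty $p$ with $p(0)=0$. We call the pair $(h,p)$ \emph{regular} if $p+(p+\mu)/h$ is nondecreasing for $\mu=0$ and quasi-convex for all $\mu>0$.

We show that, for regular pairs, identical updates are optimal for all $N$, $T$ and $T_c$. For every other pair and every $N\geq2$, there are $T$ and $T_c$ for which no equal split is optimal (Theorem~\ref{thm:main}). Every concave $h$ is regular with every convex $p$, so both models of \cite{soft} are special cases. For $h(a)=\alpha a^\gamma$ and $p(a)=a^k$, regularity means $\gamma\leq k$. Thus, for the average age, exponential decay lies exactly on the boundary. For $\gamma>k$, we show that at most one update needs to differ from the others (Theorem~\ref{thm:power}).

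Finally, we quantify what can happen without regularity. For the average age, the best equal split costs at most $N$ times the optimum, and this factor is tight. For each $N$, there is also an instance with a smooth increasing $h$ in which all $N$ optimal durations are different. On the other hand, for any admissible pair, if eight extra updates are allowed, then three repeated update types and at most nine other updates suffice to match the $N$-update optimum.

Our approach integrates the cost over age levels instead of time. The sufficiency proof then uses the bathtub principle \cite{LL}, in a manner familiar from reorder-point inventory models \cite{Zheng}. The necessity proof follows the best single update as its duration grows from zero to infinity.

\section{System Model and the Problem}\label{sec:model}
Let $a(t)$ denote the age, with $a(0)=0$. A policy is a choice of times $0\leq t_1\leq t_1'\leq\dots\leq t_N\leq t_N'\leq T$. The $i$th update occupies $[t_i,t_i']$ and has duration $c_i=t_i'-t_i$. Outside the updates, $\dot a=1$. During an update,
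\begin{align}
\dot a(t)=-h(a(t))
\end{align}
while the age is positive, and an age of zero stays at zero until the update ends.

Throughout, $h:[0,\infty)\to[0,\infty)$ is continuous and positive on $(0,\infty)$. The penalty $p:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing and unbounded, with $p(0)=0$. We write $P(z)=\int_0^zp$. For $0<T_c<T$, the problem is
\begin{align}\label{problem}
\min_{\{t_i,t_i'\}}\quad & A_T=\int_0^Tp(a(t))\,dt\nonumber\\
\mbox{s.t.}\quad&\sum_{i=1}^Nc_i\leq T_c .
\end{align}
We denote its value by $A_T^*$ and set $S=T-T_c$. A policy is an \emph{equal split} if $c_i=T_c/N$ for all $i$; its start times are arbitrary. The models of \cite{soft} have $p(z)=z$, with $h(z)=\alpha z$ or $h(z)=\alpha$.

Two functions of the age level $z$ appear repeatedly:
\begin{align}
G_\mu(z)=p(z)+\frac{p(z)+\mu}{h(z)},\qquad \theta_\beta(z)=(\beta-p(z))h(z)-p(z).
\end{align}
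For $z>0$, they are related by
\begin{align}\label{relation}
\beta-G_\mu(z)=\frac{\theta_\beta(z)-\mu}{h(z)}.
\end{align}
The pair $(h,p)$ is \emph{regular} if, on $(0,\infty)$, $G_0$ is nondecreasing and $G_\mu$ is quasi-convex for every $\mu>0$. Here, quasi-convex means that all sublevel sets are intervals.

Let $\psi(x,t)$ be the age after updating for time $t$ from age $x$. This function is continuous, nondecreasing in $x$, nonincreasing in $t$, and tends to zero as $t\to\infty$. We describe an update by its starting age and its duration, and call the pair $(x,c)\in[0,\infty)^2$ a \emph{cycle}. Its upper end is $x$, its lower end is $y=\psi(x,c)$, and its \emph{drop} is $\ell=x-y$. It spends time $d=c-\int_y^xdz/h(z)$ at age zero. A cycle $(0,c)$ is a \emph{hold}. Updates with the same cycle are \emph{identical}. We charge a cycle for one ascent from $y$ to $x$ and for the update itself:
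\begin{align}\label{K}
K(x,c)=P(x)-P(y)+\int_0^cp(\psi(x,t))\,dt=\int_y^xG_0(z)\,dz .
\end{align}

\section{Age Model with a General Decay Law}\label{sec:general}
We begin by extending an observation of \cite{soft}: no update time is left over.

\begin{lemma}\label{lem:budget}
An optimal policy exists, and every optimal policy has $\sum_ic_i=T_c$.
\end{lemma}
\begin{Proof}
The cost is continuous in the switching times, which range over a compact set, so a minimizer exists. Suppose that it has $\sum_ic_i<T_c$. Some aging period has positive length. Let a neighboring update take over a short piece of this period. The age becomes strictly smaller inside that piece. It is no larger afterwards, because both aging and updating preserve the order of ages. This contradicts optimality.
\end{Proof}

The next lemma removes the order of the updates from the problem. Consider
\begin{align}\label{cycleproblem}
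\min_{x_i,c_i,r\geq0}\quad&\sum_{i=1}^NK(x_i,c_i)+P(r)\nonumber\\
\mbox{s.t.}\quad&\sum_{i=1}^Nc_i=T_c,\qquad \sum_{i=1}^N\ell_i+r=S .
\end{align}

\begin{lemma}\label{lem:cycles}
A policy with $\sum_ic_i=T_c$ gives a feasible point of (\ref{cycleproblem}) with the same cost and $r=a(T)$. A feasible point with $y_i\leq r$ for all $i$ comes from a policy, up to the order of the cycles. Any other feasible point can be brought to this form, at no greater cost, by replacing some cycles having $y_i>r$ with holds. In particular, (\ref{cycleproblem}) has value $A_T^*$.
\end{lemma}
\begin{Proof}
Put $y_0=0$ and $x_{N+1}=r$. The $i$th aging period of a policy lasts $x_i-y_{i-1}$ and costs $P(x_i)-P(y_{i-1})$. Summing over $i$ gives the first claim.

If all $y_i\leq r$, sort the cycles so that $y_1\leq\dots\leq y_N$. Then all the lengths $x_i-y_{i-1}$ are nonnegative, and they define a policy.

If $y_i>r$, replace $(x_i,c_i)$ by $(0,c_i)$ and $r$ by $r+\ell_i$. This does not increase the cost, since
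\[
P(r+\ell_i)-P(r)\leq P(y_i+\ell_i)-P(y_i)\leq K(x_i,c_i).
\]
After at most $N$ such steps, all $y_i\leq r$.
\end{Proof}

We now introduce multipliers $\mu\geq0$ and $\beta>0$ for the two constraints. The \emph{gain} of a cycle is
\begin{align}\label{gain}
g_{\mu,\beta}(x,c)=\beta\ell-\mu c-K(x,c)=\int_y^x(\beta-G_\mu(z))\,dz-\mu d .
\end{align}
The cost of every feasible point of (\ref{cycleproblem}) can be written as
\begin{align}\label{identity}
\beta S-\mu T_c+\big(P(r)-\beta r\big)-\sum_{i=1}^Ng_{\mu,\beta}(x_i,c_i).
\end{align}
This gives a test for global optimality that does not require (\ref{cycleproblem}) to be convex.

\begin{lemma}\label{lem:test}
Suppose that a feasible point has $p(r)=\beta$, and that each of its cycles maximizes $g_{\mu,\beta}$ over all cycles. Then it is optimal, and every optimal point has these two properties.
\end{lemma}
\begin{Proof}
The unique minimizer of $P(r)-\beta r$ is $p^{-1}(\beta)$. Hence the given point minimizes each term of (\ref{identity}) separately, and any point with the same cost must do so as well.
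\end{Proof}

We will also need the best cycles of a given duration. Define
\begin{align}
m(c,\beta)=\max_{x\geq0}g_{0,\beta}(x,c),
\end{align}
and, for $c>0$, let $X(c,\beta)$ be the set of maximizers. A hold has $g_{0,\beta}=0$, so $m\geq0$. Let $R>0$ solve $P(R)=\beta R$. If $x>R$ and $c>0$, then $g_{0,\beta}(x,c)\leq\int_y^x(\beta-p)<0$. Thus $X(c,\beta)$ is a nonempty compact subset of $[0,R]$. Since $R$ is locally bounded in $\beta$, the function $m$ is continuous and $X$ has a closed graph.

\subsection{The Optimal Solution Structure When $(h,p)$ Is Regular}
The following lemma shows that, under regularity, a cycle that is best for its own duration is best among all cycles at a suitable price $\mu$.

\begin{lemma}\label{lem:bathtub}
Let $(h,p)$ be regular, and let $c,\beta>0$. There is a $\mu\geq0$ such that $x\in X(c,\beta)$ if and only if the cycle $(x,c)$ satisfies
\begin{align}\label{sandwich}
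\{z>0:G_\mu(z)<\beta\}\subseteq(y,x)\subseteq\{z>0:G_\mu(z)\leq\beta\},\qquad \mu d=0 .
\end{align}
These cycles maximize $g_{\mu,\beta}$ over all cycles. Moreover, $X(c,\beta)$ is an interval contained in $[0,p^{-1}(\beta)]$.
\end{lemma}
\begin{Proof}
Denote the left and right sets in (\ref{sandwich}) by $U_\mu$ and $V_\mu$. By (\ref{relation}), they consist of the positive $z$ with $\theta_\beta(z)>\mu$ and $\theta_\beta(z)\geq\mu$, respectively. By regularity, they are intervals, and each of $U_0$ and $V_0$ is empty or has left endpoint zero. They lie in $(0,p^{-1}(\beta))$ because $G_\mu>p$. From (\ref{gain}), every cycle satisfies
\begin{align}\label{upper}
g_{\mu,\beta}\leq\int_0^\infty(\beta-G_\mu(z))^+\,dz,
\end{align}
with equality exactly when (\ref{sandwich}) holds.

Let $\nu(E)=\int_Edz/h(z)$. For $\mu>0$, we have $h\geq\mu/\beta$ on $V_\mu$, so $\nu(V_\mu)<\infty$. Also, $U_\mu$ is empty for large $\mu$. Choose
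\[
\mu=\inf\{\mu'\geq0:\nu(U_{\mu'})\leq c\}.
\]
Continuity of measure gives $\nu(U_\mu)\leq c$, and also $\nu(V_\mu)\geq c$ if $\mu>0$. If $\mu>0$, take an interval $(y,x)$ between $U_\mu$ and $V_\mu$ with $\nu((y,x))=c$. If $\mu=0$, take $x=\sup U_0$, or $x=0$ when $U_0$ is empty; then $y=0$. In both cases, a cycle of duration $c$ attains (\ref{upper}). As $g_{\mu,\beta}=g_{0,\beta}-\mu c$, this proves the first two claims. The bound $x\leq p^{-1}(\beta)$ follows from (\ref{sandwich}).

It remains to show that $X(c,\beta)$ is an interval. Let $x'<x<x''$ with $x',x''\in X(c,\beta)$. Then $y'\leq y\leq y''$ and $d\leq d'$. Hence $\mu d=0$ and
\[
U_\mu\subseteq(y',x')\cap(y'',x'')\subseteq(y,x)\subseteq(y',x'').
\]
If $x'>0$, the interval $V_\mu$ contains the nonempty intervals $(y',x')$ and $(y'',x'')$, so it contains $(y',x'')$. If $x'=0$, then $d'=c$ forces $\mu=0$, and $V_0$ contains $(0,x'')$. Thus $(x,c)$ satisfies (\ref{sandwich}).
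\end{Proof}

Next, we choose $\beta$ so that the policy fills the session exactly.

\begin{lemma}\label{lem:sufficient}
Let $(h,p)$ be regular and $c=T_c/N$. There are $\mu\geq0$, $r>0$ and $x\in[0,r]$ such that the cycle $(x,c)$ satisfies (\ref{sandwich}) with $\beta=p(r)$, and
\begin{align}\label{fill}
N(x-y)+r=S .
\end{align}
For any such choice, the policy with $N$ copies of this cycle is optimal.
\end{lemma}
\begin{Proof}
For $r\in I=[S/(N+1),S]$, let
\[
\Lambda(r)=\{r+N(x-\psi(x,c)):x\in X(c,p(r))\}.
\]
By Lemma~\ref{lem:bathtub}, this is a compact interval contained in $[r,(N+1)r]$. The sets $\{r:\min\Lambda(r)\leq S\}$ and $\{r:\max\Lambda(r)\geq S\}$ are closed, since $X$ has a closed graph. They cover $I$, and they contain its left and right endpoints, respectively. Therefore they intersect, and $S\in\Lambda(r)$ at a common point. This gives (\ref{fill}). Optimality follows from (\ref{upper}) and Lemmas~\ref{lem:cycles} and~\ref{lem:test}.
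\end{Proof}

The resulting policy first waits for time $x$. It then performs $N$ updates of duration $T_c/N$, separated by gaps of length $x-y$. By (\ref{sandwich}), $G_\mu=p(r)$ at each positive end of the cycle. Since the cycle attains (\ref{upper}), we also obtain
\begin{align}\label{dual}
A_T^*=\max_{\mu\geq0,\ \beta>0}\Big\{\beta(T-T_c)-\mu T_c+\min_{r\geq0}\big(P(r)-\beta r\big)-N\int_0^\infty(\beta-G_\mu(z))^+dz\Big\}.
\end{align}
This is a maximum of affine functions of $(N,T,T_c)$. Hence the optimal cost is jointly convex in these parameters, and additional updates have diminishing returns.

Regularity holds whenever $h$ is concave and $p$ is convex. Indeed, $p(z)/z$ and $z/h(z)$ are then nondecreasing, so $G_0$ is nondecreasing. Also, for $\beta>0$, the inequality $G_\mu\leq\beta$ is equivalent to $p+(\mu+\beta)/(1+h)\leq\beta$, whose left side is convex. Regularity also holds for every $p$ when $h$ is nonincreasing, since each $G_\mu$ is then increasing.

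To recover the solutions of \cite{soft}, let $p(z)=z$. For $h(z)=\alpha z$, the choice $x=0$ satisfies (\ref{sandwich}) and (\ref{fill}) exactly when $S\leq1/\alpha$. Otherwise, $G_\mu(x)=G_\mu(y)=r$ gives $r=x+y+1/\alpha$, and hence
\[
x=\frac{S-1/\alpha}{(N+1)-(N-1)e^{-\alpha T_c/N}} .
\]
For $h(z)=\alpha$, each $G_\mu$ is strictly increasing, so $y=0$. Then either $d=0$ and $x=\alpha T_c/N$, or $\mu=0$ and $x=\alpha S/(\alpha(N+1)+1)$.

\subsection{The Optimal Solution Structure When $(h,p)$ Is Not Regular}
We show that, without regularity, unequal durations are needed for some $T$ and $T_c$. We argue by contraposition. Throughout this subsection, we assume:
\begin{quote}
(E) For some fixed $N\geq2$ and all $0<T_c<T$, an equal split is optimal.
\end{quote}
The first step turns (E) into a property of a single cycle.

\begin{lemma}\label{lem:concave}
Under (E), $m(\cdot,\beta)$ is concave and nondecreasing for every $\beta>0$. If $\mu$ is a supergradient of this function at $c>0$, then $\mu\geq0$, and each cycle $(x,c)$ with $x\in X(c,\beta)$ maximizes $g_{\mu,\beta}$ over all cycles.
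\end{lemma}
\begin{Proof}
Let $c',c''>0$. Take one cycle attaining $m(c',\beta)$, take $N-1$ cycles attaining $m(c'',\beta)$, and set $r=p^{-1}(\beta)$. Define $T_c$ and $S$ so that this point is feasible in (\ref{cycleproblem}). By (E), some equal split costs no more. Since our $r$ minimizes $P(r)-\beta r$, comparing the two costs through (\ref{identity}) with $\mu=0$ gives
\begin{align}\label{jensen}
N\,m\Big(\frac{c'+(N-1)c''}{N},\beta\Big)\geq m(c',\beta)+(N-1)\,m(c'',\beta).
\end{align}
Suppose that $m(\cdot,\beta)$ falls below one of its chords. By continuity, there is an interval on whose interior it lies strictly below the chord, and at whose endpoints it meets the chord. These endpoints violate (\ref{jensen}). Hence $m(\cdot,\beta)$ is concave. A nonnegative concave function on $[0,\infty)$ is nondecreasing, so $\mu\geq0$. Finally, every cycle $(x',c')$ satisfies
\[
g_{\mu,\beta}(x',c')\leq m(c',\beta)-\mu c'\leq m(c,\beta)-\mu c,
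\]
which proves the last claim.
\end{Proof}

The next lemma rules out ties for all durations at once. It is an analogue of the fact that the directions of the line segments on a convex surface form a null set \cite{ELR}. We give a direct proof, using Minty's parametrization of monotone sets \cite{Minty}.

\begin{lemma}\label{lem:unique}
Under (E), for almost every $\beta>0$, the set $X(c,\beta)$ is a single point for every $c>0$.
\end{lemma}
\begin{Proof}
If two distinct cycles have the same duration $c>0$ and the same drop, then the higher one has strictly larger cost, by the first expression in (\ref{K}). Hence distinct points of $X(c,\beta)$ have distinct drops.

Fix rationals $u<v$. Consider all triples $(\beta,c,\mu)$ such that $\mu$ is a supergradient of $m(\cdot,\beta)$ at $c$, and $X(c,\beta)$ contains both a point with drop at most $u$ and a point with drop at least $v$. It suffices to show that the values of $\beta$ in these triples form a null set.

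Take two triples with $\beta_1\geq\beta_2$. Choose a maximizer with $\ell_1\leq u$ for the first, and one with $\ell_2\geq v$ for the second. By Lemma~\ref{lem:concave}, each cycle has at least the gain of the other under its own multipliers. Adding these two inequalities gives
\[
(\beta_1-\beta_2)(\ell_1-\ell_2)\geq(\mu_1-\mu_2)(c_1-c_2).
\]
With $\tau_j=c_j-\mu_j$, it follows that
\begin{align}
(v-u)(\beta_1-\beta_2)\leq-(\mu_1-\mu_2)(c_1-c_2)\leq\tfrac14(\tau_1-\tau_2)^2 .
\end{align}
Now restrict $\tau=c-\mu$ to an interval of length one, and split this interval into $n$ equal parts. The corresponding values of $\beta$ are covered by $n$ sets, each of diameter at most $1/(4(v-u)n^2)$. Letting $n\to\infty$ shows that they form a null set. Countably many unit intervals cover all values of $\tau$.
\end{Proof}

Uniqueness allows us to follow the best cycle continuously as its duration grows.

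\begin{lemma}\label{lem:necessary}
Under (E), the pair $(h,p)$ is regular.
\end{lemma}
\begin{Proof}
Call $\beta$ \emph{good} if $\beta>\inf G_0$ and the conclusion of Lemma~\ref{lem:unique} holds for it.

\emph{Step 1: the path of best cycles.} Fix a good $\beta$. Let $x(c)$ be the point of $X(c,\beta)$, and let $y(c)=\psi(x(c),c)$. These functions are bounded by $R$, and they are continuous because $X$ has a closed graph. Moreover,
\[
x(c)-y(c)\to0\quad(c\to0),\qquad y(c)\leq\psi(R,c)\to0\quad(c\to\infty).
\]
Since $\beta>\inf G_0$, we have $m(c,\beta)>0$ for small $c>0$, and hence for all $c>0$. Thus $x(c)>y(c)$.

Let $\mu(c)\geq0$ be a supergradient of $m(\cdot,\beta)$ at $c$; it is nonincreasing in $c$. The cycle $(x(c),c)$ maximizes $g_{\mu(c),\beta}$ over all cycles, and a positive end of a cycle can be moved in either direction. Therefore (\ref{gain}) and (\ref{relation}) give
\begin{align}\label{ends}
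\theta_\beta(z)=\mu(c)\quad\mbox{if $z>0$ and $z\in\{y(c),x(c)\}$.}
\end{align}
We claim that
\begin{align}\label{inside}
\theta_\beta(z)\geq\mu(c)\quad\mbox{for }y(c)<z<x(c).
\end{align}
If $z$ is an end of the best cycle for some $c'<c$, then $\theta_\beta(z)=\mu(c')\geq\mu(c)$. Otherwise, by continuity, $z\in(y(c'),x(c'))$ for all $0<c'<c$. Then $x(c')\to z$ as $c'\to0$, and $\theta_\beta(z)=\lim_{c'\to0}\mu(c')\geq\mu(c)$. This proves (\ref{inside}).

\emph{Step 2: long durations.} Choose $c_n\to\infty$ such that $x(c_n)$ converges to some $\bar x$. By (\ref{inside}), we have $0\leq\beta-G_0\leq\beta$ on $(y(c_n),x(c_n))$. Bounded convergence gives
\[
\int_0^{\bar x}(\beta-G_0)=\lim_{n}m(c_n,\beta)=\sup_cm(c,\beta)>0 .
\]
In particular, $\bar x>0$. Any $0<u<v$ are the ends of some cycle, so $\int_u^v(\beta-G_0)$ is at most this supremum. Letting $u\to0$, we conclude that
\begin{align}\label{anchor}
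G_0\leq\beta\ \mbox{ on }(0,\bar x),\qquad\int_{\bar x}^v(\beta-G_0)\leq0\ \mbox{ for all }v>\bar x .
\end{align}

\emph{Step 3: $G_0$ is nondecreasing.} By (\ref{anchor}), $G_0$ is bounded near zero. If it is not nondecreasing, there is a $v>0$ with $G_0(v)<b$, where $b=\sup_{(0,v]}G_0<\infty$. Choose $u\in(0,v)$ and $\delta>0$ such that $G_0\leq b-\delta$ on $[u,v]$. For any good $\beta\in(b-\delta,b)$, the function $G_0$ exceeds $\beta$ somewhere in $(0,u)$, so the corresponding $\bar x$ is less than $u$. Hence
\[
\int_{\bar x}^v(\beta-G_0)\geq\delta(v-u)-(b-\beta)v .
\]
The right side is positive for good $\beta$ close to $b$, which contradicts (\ref{anchor}).

\emph{Step 4: $G_\mu$ is quasi-convex.} Suppose that this fails for some $\mu>0$. Then there are $0<z_1<z_2<z_3$ and a good $\beta$ with
\[
\max\{G_\mu(z_1),G_\mu(z_3)\}<\beta<G_\mu(z_2).
\]
Equivalently, $\theta_\beta(z_1)>\mu$, $\theta_\beta(z_3)>\mu$ and $\theta_\beta(z_2)<\mu$. By (\ref{anchor}), $G_0(\bar x)\geq\beta>G_0(z_3)$, so Step 3 gives $z_3<\bar x$. Hence the set of $c$ with $[z_1,z_3]\subseteq[y(c),x(c)]$ is nonempty. It is closed and bounded away from zero, so it has a smallest element $c^*$. By minimality, $z_1=y(c^*)$ or $z_3=x(c^*)$. Then (\ref{ends}) gives $\mu(c^*)>\mu$, and (\ref{inside}) gives $\theta_\beta(z_2)>\mu$, a contradiction.
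\end{Proof}

We close the section by combining Lemmas~\ref{lem:sufficient} and~\ref{lem:necessary}.

\begin{theorem}\label{thm:main}
For $h$ and $p$ as in Section~\ref{sec:model}, the following are equivalent.
\begin{enumerate}
\item[(a)] The pair $(h,p)$ is regular.
\item[(b)] For every $N\geq1$ and all $0<T_c<T$, some optimal policy has $N$ identical updates of duration $T_c/N$.
\item[(c)] There is an $N\geq2$ such that, for all $0<T_c<T$, some equal split is optimal.
\end{enumerate}
When they hold, (\ref{sandwich}) and (\ref{fill}) with $\beta=p(r)$ describe an optimal policy, and its cost is (\ref{dual}).
\end{theorem}

\section{Power-Law Decaying Age Model}\label{sec:power}
In this section, $h(z)=\alpha z^\gamma$ and $p(z)=z^k$, where $\alpha>0$, $\gamma\geq0$ and $k>0$. Then
\begin{align}
G_\mu(z)=z^k+\frac1\alpha z^{k-\gamma}+\frac\mu\alpha z^{-\gamma}.
\end{align}
For $\mu\geq0$, this function is convex in $\log z$, and hence quasi-convex in $z$. The function $G_0$ is nondecreasing if $\gamma\leq k$, and it tends to infinity at zero if $\gamma>k$. Thus the pair is regular exactly when $\gamma\leq k$.

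When $\gamma>k$, passing through very small ages is slow and costly. The following lemma shows that at most one update goes lower than the others.

\begin{lemma}\label{lem:power}
Let $\gamma>k$ and $N\geq2$, and consider an optimal policy in which some update has a positive drop. There are $x>y>0$ such that $N-1$ of the updates start at age $x$ and end at age $y$. The remaining update is either a hold, or starts at age $x$ and ends at an age at most $y$.
\end{lemma}
\begin{Proof}
We work with an optimal point of (\ref{cycleproblem}) that comes from this policy.

\emph{Step 1: perturbations.} We first show that $r>0$. Otherwise, some update runs from an age $x_i>0$ down to zero. Lower $x_i$ by $\epsilon$, keep $c_i$, and set $r=\epsilon$. The cost changes by $P(\epsilon)-\int_{x_i-\epsilon}^{x_i}G_0$, which is negative for small $\epsilon$, a contradiction.

Put $\beta=p(r)$ and $\theta=\theta_\beta$. Suppose that we change the cycles while keeping their total duration, and let $r$ absorb a small change $\Delta\ell$ in the total drop. Let $\Delta g$ be the change in $\sum_ig_{0,\beta}(x_i,c_i)$. By (\ref{identity}), the cost changes by $-\Delta g+O((\Delta\ell)^2)$. Optimality therefore implies
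\begin{align}\label{perturb}
\Delta g\leq O\big((\Delta\ell)^2\big).
\end{align}
Since $\theta(0)=0$, we have $g_{0,\beta}(x,c)=\int_0^c\theta(\psi(x,t))\,dt$. Lengthening or shortening a cycle of positive duration by a time $\epsilon$ at its end $z$ changes its gain by $\pm\epsilon\theta(z)+o(\epsilon)$, and its drop by $O(\epsilon)$. We can transfer time between any two ends, in either direction. Hence, by (\ref{perturb}), $\theta$ takes a common value $\mu\in\mathbb R$ at both ends of all cycles of positive duration.

\emph{Step 2: no update is spare.} Suppose that some $c_j=0$. Take a cycle with a positive drop, and a level $z$ strictly between its ends with $\theta(z)\neq\mu$. Such a level exists because $\theta$ is not constant on any interval. If $\theta(z)>\mu$, shorten this cycle by $\epsilon$ at its upper end, and use update $j$ for the cycle $(z,\epsilon)$. If $\theta(z)<\mu$, delete a piece of duration $\epsilon$ at level $z$, which splits the cycle in two, and add time $\epsilon$ at the upper end. In both cases,
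\[
\Delta g=\epsilon|\theta(z)-\mu|+o(\epsilon),\qquad\Delta\ell=O(\epsilon),
\]
contradicting (\ref{perturb}). Thus all $c_j>0$. Also, the lower end of one cycle is never the upper end of another. Otherwise, we could join the two cycles at no cost and apply the same argument to the freed update.

\emph{Step 3: the possible ends.} We have
\[
z^{1-k}\theta'(z)=-k+\alpha\beta\gamma z^{\gamma-k}-\alpha(\gamma+k)z^\gamma .
\]
The right side starts at $-k$, strictly increases, and then strictly decreases to $-\infty$. Since $\theta$ takes the value $\mu$ twice, it is not strictly decreasing. So there are $0<u<v$ with $\theta'>0$ on $(u,v)$ and $\theta'<0$ on $(0,u)\cup(v,\infty)$. The equation $\theta=\mu$ has at most one root in each of $[0,u)$, $[u,v]$ and $(v,\infty)$. Call these roots $z_1$, $z_2$ and $z_3$, when they exist.

\emph{Step 4: at most one cycle has lower end $z_1$.} Suppose that two do. If $z_1>0$, lengthen one and shorten the other by $\epsilon$ at this end. Taylor expansion gives
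\[
\Delta g=-\theta'(z_1)h(z_1)\epsilon^2+o(\epsilon^2),\qquad\Delta\ell=O(\epsilon^2).
\]
As $\theta'(z_1)<0$, this contradicts (\ref{perturb}). If $z_1=0$, neither cycle is a hold, by Step 2. Stop one of them at age $\epsilon$, and let the other spend the freed time at zero. Then $\Delta\ell=-\epsilon$, while $\Delta g=\int_0^\epsilon(G_0-\beta)\geq\epsilon$ for small $\epsilon$. This again contradicts (\ref{perturb}).

Consequently, at least $N-1$ cycles have a lower end of at least $u$. They have positive drops, so they run from $x=z_3$ to $y=z_2$. If the remaining cycle is different, its lower end is $z_1$. By Step 2, its upper end is not $z_2$. Hence it starts at $z_3$ or is a hold.
\end{Proof}

If no update has a positive drop, then the age is held at zero until time $T_c$, which can be done with $N$ identical holds. We can now summarize the power-law model.

\begin{theorem}\label{thm:power}
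Let $h(z)=\alpha z^\gamma$ and $p(z)=z^k$, with $\alpha,k>0$ and $\gamma\geq0$, and let $N\geq2$.
\begin{enumerate}
\item[(a)] If $\gamma\leq k$, then $N$ identical updates are optimal for all $0<T_c<T$.
\item[(b)] If $\gamma>k$, then for some $T$ and $T_c$ no equal split is optimal. For all $0<T_c<T$, every optimal policy either holds the age at zero until $T_c$, or has the form in Lemma~\ref{lem:power}, with at least $N-1$ identical updates.
\end{enumerate}
\end{theorem}

\section{Irregularly Decaying Age Models}
In this section, we do not assume regularity. We first determine how much an equal split can lose for the average age. Let $A_T^{\rm eq}$ be the least cost of an equal split.

\begin{lemma}\label{lem:ratio}
Let $p(z)=z$. For every $h$, $N$, $T$ and $T_c$, we have $A_T^{\rm eq}\leq NA_T^*$. If $h(z)=\alpha z^\gamma$ with $\gamma\geq2$, then $\sup_{T,T_c}A_T^{\rm eq}/A_T^*=N$.
\end{lemma}
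\begin{Proof}
Let $(x,c)$ be the longest update of an optimal policy, with lower end $y$, drop $\ell$ and cost $K$. Then $c\geq T_c/N$ and $x\leq S$. Each cycle costs at least half the square of its drop. The other $N-1$ drops and $r$ sum to $S-\ell$, so
\begin{align}\label{ratio-lower}
A_T^*\geq K+\frac{(S-\ell)^2}{2N}.
\end{align}
Now run $N$ updates of duration $T_c/N$ back to back, starting at time $x$. Since $\psi(x,\cdot)$ is nonincreasing and $c\leq T_c\leq Nc$, this block costs at most $N\int_0^c\psi(x,t)\,dt$ and ends at an age at most $y$. The two aging periods therefore cost at most $\frac12\big(x^2+(S-\ell)^2-y^2\big)$. By (\ref{K}) and (\ref{ratio-lower}),
\[
A_T^{\rm eq}\leq NK+\frac{(S-\ell)^2}{2}\leq NA_T^* .
\]

For tightness, we may assume $N\geq2$. Fix $S>N$ and let $T_c\to\infty$. In an equal split, each update ends at an age at most $\eta=\psi(S,T_c/N)$, and $\eta\to0$. Fix $\delta\in(0,S/N)$. An update that starts at an age of at least $\delta$ costs at least $\alpha^{-1}\int_\eta^\delta z^{1-\gamma}dz$, which tends to infinity. If all updates start below $\delta$, then $r\geq S-N\delta$. As $\delta$ is arbitrary,
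\[
\liminf_{T_c\to\infty}A_T^{\rm eq}\geq S^2/2 .
\]
On the other hand, for large $T_c$, we can use one hold and $N-1$ cycles from $S/N$ to $1$, with $r=S/N+N-1$. Since $G_0(z)\leq z+1/\alpha$ for $z\geq1$, the cost is at most $S^2/(2N)+O(S)$, independently of $T_c$. Letting $S\to\infty$ completes the proof.
\end{Proof}

Power laws need at most two distinct durations. The next lemma shows that no such bound holds for general laws.

\begin{lemma}\label{lem:distinct}
Let $p(z)=z$. For every $N$, there are a smooth, strictly increasing $h$ and values $T$ and $T_c$ such that every optimal policy has $N$ pairwise distinct update durations.
\end{lemma}
\begin{Proof}
Choose $b_1,\dots,b_N\in(1,2)$ linearly independent over the rationals, and let $B(z)=\prod_j(z-b_j)^2$. Then $B(z)<B(0)$ on $(0,2]$, and $B'(2)>0$. On $[0,2]$, define
\[
\frac1{h(z)}=\frac{3-z+\epsilon B'(z)}{z+1}.
\]
For small $\epsilon>0$, this function has a negative derivative and exceeds $1/3$. Extend it smoothly to $[0,\infty)$, keeping both properties. Then $G_1=3+\epsilon B'$ on $(0,2]$, and $G_1>3$ on $(2,\infty)$.

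A cycle with $x\leq2$ has $g_{1,3}=\epsilon(B(y)-B(x))-d$, and levels above $2$ only reduce the gain. Hence the maximizers of $g_{1,3}$ are exactly the $N$ cycles that run from some $b_j$ to zero with $d=0$. Set
\[
T_c=\sum_j\int_0^{b_j}\frac{dz}{h(z)},\qquad S=3+\sum_jb_j .
\]
The point that uses each of these cycles once, with $r=3$, satisfies Lemma~\ref{lem:test}. So every optimal policy has $r=3$ and uses only these cycles, say $n_j$ copies of the $j$th. Then $\sum_jn_jb_j=\sum_jb_j$, which forces $n_j=1$ for all $j$. The durations of these cycles are distinct.
\end{Proof}

This variety can be avoided with a constant number of additional updates. We use a theorem of Stromquist and Woodall \cite{SW}: given $n$ nonatomic probability measures on an interval and $t\in[0,1]$, there is a union of at most $n$ subintervals that has measure $t$ under each of them.

\begin{lemma}\label{lem:three}
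For every $h$, $p$, $N$, $T$ and $T_c$, there is a policy with at most $N+8$ updates and total update duration $T_c$ whose cost is at most the $N$-update optimum, and in which all but at most nine updates are copies of at most three cycles.
\end{lemma}
\begin{Proof}
Take an optimal point of (\ref{cycleproblem}) with all $y_i\leq r$. Minimize $\sum_in_iK(x_i,c_i)$ over real $n_i\geq0$ subject to
\[
\sum_in_i=N,\qquad\sum_in_ic_i=T_c,\qquad\sum_in_i\ell_i=S-r .
\]
The choice $n_i\equiv1$ is feasible, and an optimal vertex has at most three nonzero entries. At such a vertex, keep $\lfloor n_i\rfloor$ copies of cycle $i$.

Suppose that $n_i$ is not an integer. Duration, drop and cost define three finite nonatomic measures on the time interval $[0,c_i]$. Discard any that vanish and normalize the rest. By \cite{SW}, at most three disjoint subintervals together carry the fraction $n_i-\lfloor n_i\rfloor$ of each measure. Each subinterval is itself a cycle, and we add these cycles.

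At most nine cycles are added, and if any are added, then $\sum_i\lfloor n_i\rfloor\leq N-1$. The result has total duration $T_c$, total drop $S-r$, and cost at most $A_T^*$. Lemma~\ref{lem:cycles} turns it into a policy and can alter only the added cycles.
\end{Proof}

\section{Numerical Results}
We give two examples with $p(z)=z$ and $N=2$, one on each side of the threshold in Theorem~\ref{thm:power}. Both can be solved exactly.

In the first example, $h(z)=\sqrt z$, $T=20$ and $T_c=4$. The function $G_8(z)=z+\sqrt z+8/\sqrt z$ is less than $10$ exactly on $(1,4)$. The cycle from $4$ to $1$ has duration $2$, and (\ref{fill}) holds with $r=10$. By Lemma~\ref{lem:sufficient}, it is optimal to update during $[4,6]$ and $[9,11]$, and $A_T^*=223/3$.

In the second example, $h(z)=z^2$, $T=114$ and $T_c=110$, so $S=4$. A cycle with $c\geq55$ has
\begin{align}\label{example}
K=\frac{x^2-y^2}{2}+\log(1+cx)\geq\frac{\ell^2}{2}+4\min\{\ell,1\},
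\end{align}
because $\log56>4$. Hence the longer of the two updates has $g_{0,5/2}\leq0$, with equality for a hold. The largest gain available to the other update is attained by the cycle from $2$ to $1/2$, whose duration is $3/2$. This choice gives $r=5/2$. By (\ref{identity}), it is optimal to update during $[0,108.5]$ and $[110.5,112]$, and $A_T^*=5+\log4\approx6.39$. In contrast, (\ref{example}) applies to both updates of an equal split, whose cost is therefore at least
\[
8+\sum_{i=1}^2\big(\ell_i^2-4\ell_i+4\min\{\ell_i,1\}\big)\geq8 .
\]

\section{Conclusion and Future Directions}
For the model of Section~\ref{sec:model}, we gave a necessary and sufficient condition for equal update durations to be optimal at every horizon and budget. Beyond this condition, power laws need at most one exceptional update, while a general law can require $N$ distinct durations. For the average age, insisting on equal durations costs at most a factor of $N$, and this factor cannot be reduced.

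Our characterization assumes a zero initial age and an unbounded penalty. The necessity proof uses every multiplier $\beta>0$, so bounded penalties may call for a different condition. Another direction, raised in \cite{soft}, is to allow updates only within prescribed time windows. In that setting, the cycles can no longer be reordered freely, and Lemma~\ref{lem:cycles} would need a replacement.

\end{document}
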